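\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\id}{\mathds 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qa}{\widetilde Q_\alpha}
\newcommand{\Da}{\widetilde D_\alpha}
\newcommand{\DC}{\widetilde D_{\alpha,\cC}}
\newcommand{\Ha}{\widetilde H^{\uparrow}_\alpha}
\newcommand{\Ia}{\widetilde I^{\uparrow}_\alpha}

\title{Continuity bounds for sandwiched R\'enyi divergences\\ from one weighted inequality}
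\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bluhm, Capel, Gondolf and M\"obus obtained continuity bounds for sandwiched R\'enyi quantities in finite dimensions by three methods, two of which rest on a duality theory for a new family of norms. We replace these methods by one inequality with a free weight, proved in a few lines from data processing and Jensen's inequality. Choosing the weight gives all their bounds for the divergence from a convex set of states, and hence those for the conditional entropy and for the divergence with fixed second argument. For $\alpha>1$ it gives a single bound for convex sets that is at least as good as their three, and it also gives their bound for the mutual information. For $\alpha\in[1/2,1)$, the mutual information bound they state does not follow from the argument they indicate. We prove the bound which that argument does yield. We obtain the stated one when both mutual informations are at least one bit below $2\log\min\{d_A,d_B\}$, and for arbitrary states only up to a factor $2/(1+\alpha)\le4/3$.
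\end{abstract}

\section{Introduction}

An entropic quantity $g$ can often be computed for an ideal state, while the state at hand is only known to be close to it. A continuity bound controls the resulting error: it estimates $|g(\rho)-g(\sigma)|$ for all states with $\frac12\|\rho-\sigma\|_1\le\eps$. Fannes \cite{Fannes} gave such a bound for the von Neumann entropy. For the conditional entropy, the method of Alicki and Fannes \cite{AF}, as refined by Winter \cite{Winter}, gives
\[
|H(A|B)_\rho-H(A|B)_\sigma|\le2\eps\log d_A+(1+\eps)\log(1+\eps)-\eps\log\eps .
\]

This note concerns the sandwiched R\'enyi divergences $\Da$ \cite{MDSFT,WWY} and the quantities
\[
\DC(\rho):=\inf_{\tau\in\cC}\Da(\rho\|\tau),
\]
where $\cC$ is a set of states. They include the R\'enyi conditional entropy (up to a sign and a constant), the R\'enyi mutual information and many resource measures. Marwah and Dupuis \cite{MD} extended Winter's bound to the R\'enyi conditional entropy of order $\alpha<1$ by combining data processing with McCarthy's trace inequality \cite{McCarthy}. A related estimate is due to Rubboli and Tomamichel \cite{RT}. Beigi and Goodarzi \cite{BG} treated $\alpha>1$ using interpolation of operator spaces.

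Bluhm, Capel, Gondolf and M\"obus \cite{BCGM} developed both ideas for general convex $\cC$. Their \emph{almost additive} approach follows \cite{MD}. Their \emph{operator space} approach constructs a family of norms and proves a H\"older inequality and two duality formulas, the second by means of Lieb's concavity theorem and Sion's minimax theorem. This leads to a triangle inequality and from there to a continuity bound. Their \emph{mixed} approach uses both of the others. For $\alpha>1$, each of the three resulting bounds is the best in some range of parameters.

Since then, the optimal bound for the conditional entropy has been found for $\alpha=1$ by Berta et al.\ \cite{Berta} and for $\alpha\in[1/2,1)$ by Cheng and Liu \cite{CL}. Tan and Tan \cite{TT} have given bounds in terms of the fidelity. For the operator space and mixed bounds, we know of no proof other than the one in \cite{BCGM}.

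We show that the norms are not needed. In the argument of \cite{MD}, two states are added with weights $1$ and $\eps$, and their reference states are added with the same weights. Nothing forces the weights to agree. If the reference states are given weights $1$ and $v$, the argument is no longer than before, and the bounds of all three approaches follow by choosing $v$. It also applies to the non-convex set of product states.

The skeleton of our proof is thus that of \cite{AF,Winter,MD}, and the free weight has precursors. Unequal weights occur in the treatment of $\alpha=\infty$ in \cite[Appendix A]{MD} and, on one tensor factor, in \cite[Corollary 5.3]{BCGM}. Optimizing the weight is the classical way of deducing Minkowski's inequality from convexity and homogeneity. For the conditional entropy with $\alpha<1$, a corresponding concavity statement is derived from data processing in \cite[Lemma 2.4]{CL}.

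Section~\ref{sec:main} states the results and Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:tools} proves the weighted inequality and treats convex sets. Section~\ref{sec:bounds} specializes to the entropic quantities, and Section~\ref{sec:discussion} concludes.

\section{Main results}\label{sec:main}

Throughout, Hilbert spaces are finite-dimensional, $\alpha\in[1/2,1)\cup(1,\infty)$, and $\rho,\sigma$ are states with $\frac12\|\rho-\sigma\|_1\le\eps$, where $0<\eps\le1$. We put $s:=(\alpha-1)/\alpha$.

\begin{theorem}[Distance to a convex set]\label{thm:convex}
Let $\cC\subseteq\cS(\cH)$ be convex, and suppose that $\DC\le\log\kappa<\infty$ on $\cS(\cH)$. Then $|\DC(\rho)-\DC(\sigma)|$ obeys each of the following bounds in the indicated range of $\alpha$.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|l|c|c|}
\hline
&\textbf{Name in \cite{BCGM}}&\textbf{Bound}&$\alpha$\\ \hline\hline
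(a)&Almost additive&$\log(1+\eps)+\frac1{1-\alpha}\log\Big(1+\eps^\alpha\kappa^{1-\alpha}-\frac{\eps}{(1+\eps)^{1-\alpha}}\Big)$&$[\frac12,1)$\\
(b)&Operator space&$\frac1{1-\alpha}\log\big(1+\eps^\alpha\kappa^{1-\alpha}\big)$&$[\frac12,1)$\\ \hline
(c)&Almost additive&$\log(1+\eps)+\frac1{\alpha-1}\log\Big(1+\eps\kappa^{\alpha-1}-\frac{\eps^\alpha}{(1+\eps)^{\alpha-1}}\Big)$&$(1,\infty)$\\
(d)&Operator space&$\frac1s\log\big(1+\eps\kappa^{s}\big)$&$(1,\infty)$\\
(e)&Mixed&$\log(1+\eps)+\frac1s\log\Big(1+\eps\kappa^{s}-\frac{\eps^{1+s}}{(1+\eps)^{s}}\Big)$&$(1,\infty)$\\ \hline
(f)&&$\frac1{\alpha-1}\log\big((1+\eps\kappa^{s})^\alpha-\eps^\alpha\big)$&$(1,\infty)$\\ \hline
\end{tabular}
\end{center}
Moreover, {\upshape(f)} never exceeds {\upshape(c)}, {\upshape(d)} or {\upshape(e)}.
\end{theorem}

Bounds (a)--(e) are Theorems 4.4, 4.17 and 4.20 of \cite{BCGM}. The main theorem in Section 2 of that paper is a table with ten rows. Eight of them are (a), (c), (d) and (e) for the conditional entropy and for the divergence with fixed second argument; see Corollaries~\ref{cor:cond} and~\ref{cor:first}. The other two concern the mutual information. With $m:=\min\{d_A,d_B\}$, they assert the bound
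\[
M_\alpha:=2\log(1+\eps^{1/\alpha})+
\begin{cases}
\frac1{\alpha-1}\log\Big(1+\eps^{1/\alpha}m^{2(\alpha-1)}-\frac{\eps^\alpha}{(1+\eps^{1/\alpha})^{2(\alpha-1)}}\Big),&\alpha>1,\\[2ex]
\frac1{1-\alpha}\log\Big(1+\eps^{\alpha}m^{2(1-\alpha)}-\frac{\eps^{1/\alpha}}{(1+\eps^{1/\alpha})^{2(1-\alpha)}}\Big),&\alpha<1.
\end{cases}
\]

\begin{theorem}[Mutual information]\label{thm:MI}
Let $\rho,\sigma\in\cS(\cH_A\otimes\cH_B)$ and $\Delta:=|\Ia(A:B)_\rho-\Ia(A:B)_\sigma|$.
\begin{enumerate}
\item If $\alpha>1$, then $\Delta\le M_\alpha$.
\item If $\alpha\in[1/2,1)$, then, with $L:=(1+\eps)(1+\eps^{1/\alpha})$,
\[
\Delta\le\log L+\frac1{1-\alpha}\log\Big(1+\eps^\alpha m^{2(1-\alpha)}-\frac{\eps^{1/\alpha}}{L^{1-\alpha}}\Big).
\]
\item If $\alpha\in[1/2,1)$, then $\Delta\le\frac2{1+\alpha}M_\alpha$. If in addition both mutual informations are at most $2\log m-\log2$, then $\Delta\le M_\alpha$.
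\end{enumerate}
\end{theorem}

Nine of the ten rows are therefore recovered exactly. The tenth, $\Delta\le M_\alpha$ for $\alpha<1$, is \emph{not} proved here for all states. The argument indicated in \cite{BCGM} does not prove it either: one step fails for $\alpha<1$, and without that step the argument gives part 2 above. Remark~\ref{rem:gap} has the details.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic concepts}

We write $\cS(\cH)$ for the set of states on $\cH$, $d_A$ for the dimension of $\cH_A$, and $X_+$ for the positive part of a Hermitian operator. Logarithms are natural. To treat both ranges of $\alpha$ together, we write
\[
x\preceq y\qquad\text{for}\qquad\begin{cases}x\le y&\text{if }\alpha>1,\\ x\ge y&\text{if }\alpha<1.\end{cases}
\]

\subsection{Divergences and entropic quantities}

For operators $X,Y\ge0$, let
\[
\Qa(X\|Y):=\tr\Big[\big(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big],\qquad
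\Da(X\|Y):=\frac1{\alpha-1}\log\Qa(X\|Y).
\]
Negative powers are taken on the support, and $\Qa(X\|Y):=\infty$ if $\alpha>1$ and $\ker Y\not\subseteq\ker X$. By definition, $\Qa$ is additive over direct sums, and
\[
\Qa(0\|Y)=0,\qquad\Qa(X\|X)=\tr X,\qquad\Qa(aX\|bY)=a^\alpha b^{1-\alpha}\Qa(X\|Y)\quad(a,b>0).
\]
The sandwiched R\'enyi conditional entropy and mutual information are
\[
\Ha(A|B)_\rho:=-\inf_{\tau_B}\Da(\rho\|\id_A\otimes\tau_B),\qquad
\Ia(A:B)_\rho:=\inf_{\tau_A,\tau_B}\Da(\rho\|\tau_A\otimes\tau_B),
\]
with infima over states. We quote only one result about these divergences.

\begin{proposition}[Data processing {\cite[Theorem 1]{FL}}; see also \cite{Beigi}]\label{prop:DPI}
For every completely positive trace-preserving map $\Lambda$ and all $X,Y\ge0$,
\[
\Qa(\Lambda(X)\|\Lambda(Y))\preceq\Qa(X\|Y).
\]
\end{proposition}

Taking $\Lambda=\tr$ shows that $\Da\ge0$ on pairs of states.

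\section{Technical tools and main theorems}\label{sec:tools}

\subsection{The weighted inequality}

We need two standard facts about sums. The first is a form of joint convexity or concavity, and the second is McCarthy's inequality \cite{McCarthy}.

\begin{lemma}[Sums]\label{lem:sums}
Let $X_1,X_2,Y_1,Y_2,Y\ge0$. Then
\begin{align}
\Qa(X_1+X_2\|Y)&\preceq\Qa(X_1\|Y_1)+\Qa(X_2\|Y_2)\qquad\text{if }Y_1+Y_2\le Y,\label{eq:split}\\
\Qa(X_1\|Y)+\Qa(X_2\|Y)&\preceq\Qa(X_1+X_2\|Y).\label{eq:merge}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:split}, apply Proposition~\ref{prop:DPI} to $X_1\oplus X_2\oplus0$ and $Y_1\oplus Y_2\oplus(Y-Y_1-Y_2)$, with the partial trace that adds up the three diagonal blocks.

For \eqref{eq:merge}, we may assume that the right side is finite. Put $Z_i:=Y^{\frac{1-\alpha}{2\alpha}}X_iY^{\frac{1-\alpha}{2\alpha}}$, and let $T$ be the block row $\big(Z_1^{1/2}\;\;Z_2^{1/2}\big)$. Then $\tr[(Z_1+Z_2)^\alpha]=\tr[(TT^*)^\alpha]=\tr[(T^*T)^\alpha]$, and $T^*T$ has diagonal blocks $Z_1$ and $Z_2$. Jensen's inequality gives $\langle e,T^*Te\rangle^\alpha\preceq\langle e,(T^*T)^\alpha e\rangle$ for unit vectors $e$. Summing over an eigenbasis of each block yields $\tr[Z_1^\alpha]+\tr[Z_2^\alpha]\preceq\tr[(T^*T)^\alpha]$.
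\end{proof}

\begin{definition}
A pair $(v,c)$ of positive numbers is \emph{admissible} for a nonempty set $\cC\subseteq\cS(\cH)$ if for all $\tau,\tau'\in\cC$ there is $\omega\in\cC$ with $\tau+v\tau'\le c\,\omega$. Taking traces shows that then $c\ge1+v$.
\end{definition}

\begin{theorem}[Weighted inequality]\label{thm:weighted}
Let $(v,c)$ be admissible for $\cC$, and suppose that $\DC\le\log\kappa<\infty$ on $\cS(\cH)$. Put $R:=\exp\big(|\alpha-1|\,|\DC(\rho)-\DC(\sigma)|\big)$. Then
\begin{align}
R&\le c^{\alpha-1}\big(1+\eps^\alpha v^{1-\alpha}\kappa^{\alpha-1}\big)-\eps^\alpha&&\text{if }\alpha>1,\label{eq:above}\\
R&\le c^{1-\alpha}+\theta\,\eps^\alpha\big[(c\kappa)^{1-\alpha}-v^{1-\alpha}\big]&&\text{if }\alpha<1,\label{eq:below}
\end{align}
where $\theta:=\big(\kappa^{-1}\exp\max\{\DC(\rho),\DC(\sigma)\}\big)^{1-\alpha}\le1$. One may replace $\theta$ by $1$.
\end{theorem}

\begin{proof}
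By symmetry, assume that $\DC(\rho)\ge\DC(\sigma)$. For a state $\xi$, let $q(\xi):=\exp((\alpha-1)\DC(\xi))$. This is the infimum of $\Qa(\xi\|\cdot)$ over $\cC$ if $\alpha>1$ and the supremum if $\alpha<1$. Since $0\le\DC\le\log\kappa$, we have $1\preceq q(\xi)\preceq\kappa^{\alpha-1}$.

With $\eps_0:=\frac12\|\rho-\sigma\|_1$, define states $\mu,\nu$ by
\[
\eps\mu:=(\sigma-\rho)_++(\eps-\eps_0)\rho,\qquad\eps\nu:=(\rho-\sigma)_++(\eps-\eps_0)\rho,
\]
so that $\rho+\eps\mu=\sigma+\eps\nu$. Given $\tau,\tau'\in\cC$, choose $\omega\in\cC$ with $\tau+v\tau'\le c\,\omega$. By homogeneity, \eqref{eq:merge} and \eqref{eq:split},
\begin{align*}
c^{1-\alpha}\big(q(\rho)+\eps^\alpha q(\mu)\big)
&\preceq\Qa(\rho\|c\,\omega)+\Qa(\eps\mu\|c\,\omega)\\
&\preceq\Qa(\rho+\eps\mu\|c\,\omega)=\Qa(\sigma+\eps\nu\|c\,\omega)\\
&\preceq\Qa(\sigma\|\tau)+\eps^\alpha v^{1-\alpha}\Qa(\nu\|\tau').
\end{align*}
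Optimizing over $\tau$ and $\tau'$, and using $1\preceq q(\mu)$ and $q(\nu)\preceq\kappa^{\alpha-1}$, we obtain
\begin{equation}\label{eq:key}
c^{1-\alpha}\big(q(\rho)+\eps^\alpha\big)\preceq q(\sigma)+\eps^\alpha v^{1-\alpha}\kappa^{\alpha-1}.
\end{equation}
For $\alpha>1$ and $\alpha<1$ respectively, \eqref{eq:key} rearranges to
\begin{align*}
R=\frac{q(\rho)}{q(\sigma)}&\le c^{\alpha-1}+\frac{1}{q(\sigma)}\,\eps^\alpha\big[(c\kappa/v)^{\alpha-1}-1\big],\\
R=\frac{q(\sigma)}{q(\rho)}&\le c^{1-\alpha}+\frac{\kappa^{\alpha-1}}{q(\rho)}\,\eps^\alpha\big[(c\kappa)^{1-\alpha}-v^{1-\alpha}\big].
\end{align*}
Both brackets are nonnegative, because $c\kappa\ge v$. In the first line $q(\sigma)\ge1$, and in the second $\kappa^{\alpha-1}/q(\rho)=\theta\le1$.
\end{proof}

\subsection{Distance to a convex set}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By convexity, $(v,1+v)$ is admissible for every $v>0$. For $\alpha<1$, \eqref{eq:below} gives
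\[
R\le(1+v)^{1-\alpha}\big(1+\eps^\alpha\kappa^{1-\alpha}\big)-\eps^\alpha v^{1-\alpha}.
\]
The choice $v=\eps$ is (a), and the limit $v\to0$ is (b).

For $\alpha>1$, put $z:=\eps\kappa^s$, so that $z^\alpha=\eps^\alpha\kappa^{\alpha-1}$. Then \eqref{eq:above} reads
\begin{equation}\label{eq:family}
R\le(1+v)^{\alpha-1}\big(1+z^\alpha v^{1-\alpha}\big)-\eps^\alpha .
\end{equation}
The choice $v=\eps$ is (c). The choice $v=z$ gives $R\le R_*:=(1+z)^\alpha-\eps^\alpha$, which is (f). Dropping the term $-\eps^\alpha$ gives (d).

The rest is H\"older's inequality for numbers, $x+y\,t^s\le(x^\alpha+y^\alpha)^{1/\alpha}(1+t)^s$. With $(x,y,t)=(R_*^{1/\alpha},\eps,\eps)$ it says that
\[
R_*^{1/\alpha}\le(1+z)(1+\eps)^s-\eps^{1+s},
\]
and applying $\frac1s\log$ shows that (f) is at most (e). With $(x,y,t)=(1,zv^{-s},v)$ it says that $v=z$ minimizes the right side of \eqref{eq:family}, so (f) is also at most (c).
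\end{proof}

\begin{remark}[The triangle inequality]
The operator space and mixed bounds in \cite{BCGM} are deduced from the subadditivity of $X\mapsto\inf_{\tau\in\cC}\Qa(X\|\tau)^{1/\alpha}$ on positive operators, for $\alpha>1$ and convex $\cC$. We did not need this, but it too is a choice of weights. If $n_i:=\Qa(X_i\|\tau_i)^{1/\alpha}\in(0,\infty)$, then \eqref{eq:split} gives $\Qa(X_1+X_2\|n_1\tau_1+n_2\tau_2)\le n_1+n_2$. Normalizing the second argument turns the right side into $(n_1+n_2)^\alpha$.
\end{remark}

\begin{remark}[Limits]
Fix $\kappa$. At $\alpha=1$ we have $R_*=1$, so as $\alpha\to1$ the bound (f) tends to the derivative of $R_*$ in $\alpha$. This is Winter's expression $\eps\log\kappa+(1+\eps)\log(1+\eps)-\eps\log\eps$. As $\alpha\to\infty$, (f) tends to $\log(1+\eps\kappa)$, the limit of (d).
\end{remark}

\section{Continuity bounds for sandwiched R\'enyi divergences}\label{sec:bounds}

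It remains to choose $\cC$ and $\kappa$. If two states satisfy $\xi\le\kappa\tau$, then \eqref{eq:split} with $X_2=Y_2=0$ gives $\Qa(\xi\|\kappa\tau)\preceq\Qa(\xi\|\xi)=1$. Hence
\begin{equation}\label{eq:kappa}
\xi\le\kappa\tau\quad\Longrightarrow\quad\Da(\xi\|\tau)\le\log\kappa .
\end{equation}
Averaging a state $\xi_{AB}$ over conjugation by the $d_A^2$ Weyl unitaries on $\cH_A$ produces $d_A^{-1}\id_A\otimes\xi_B$. One of these unitaries is the identity, which gives the familiar inequality
\begin{equation}\label{eq:weyl}
\xi_{AB}\le d_A^2\,\big(d_A^{-1}\id_A\otimes\xi_B\big).
\end{equation}

\subsection{Continuity bounds for the conditional entropy}

\begin{corollary}\label{cor:cond}
For $\rho,\sigma\in\cS(\cH_A\otimes\cH_B)$, the difference $|\Ha(A|B)_\rho-\Ha(A|B)_\sigma|$ obeys the bounds of Theorem~\ref{thm:convex} with $\kappa=d_A^2$.
\end{corollary}

\begin{proof}
The set $\cC=\{d_A^{-1}\id_A\otimes\tau_B:\tau_B\in\cS(\cH_B)\}$ is convex, and $\Ha(A|B)_\xi=\log d_A-\DC(\xi)$. By \eqref{eq:kappa} and \eqref{eq:weyl}, $\DC\le\log d_A^2$.
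\end{proof}

For $\alpha<1$, bound (a) in this corollary is the theorem of \cite{MD}, since sharpened in \cite{CL}.

\subsection{Continuity bounds for the mutual information}

\begin{proof}[Proof of Theorem~\ref{thm:MI}]
Let $\cC$ be the set of product states, so that $R=e^{|\alpha-1|\Delta}$. By \eqref{eq:kappa} and \eqref{eq:weyl}, applied to the smaller system, we may take $\kappa=m^2$. For $a,b>0$,
\[
\tau_A\otimes\tau_B+ab\,\tau_A'\otimes\tau_B'\le(\tau_A+a\tau_A')\otimes(\tau_B+b\tau_B'),
\]
so $(v,c)=(ab,(1+a)(1+b))$ is admissible. We abbreviate
\[
t:=\eps^{1/\alpha},\qquad P:=(1+t)^{2|\alpha-1|},\qquad K:=m^{2|\alpha-1|},\qquad w:=\eps^\alpha t^{2(1-\alpha)}=t^{1+(1-\alpha)^2}\le t .
\]

\emph{Part 1.} With $a=b=t$, \eqref{eq:above} gives $R\le P(1+wK)-\eps^\alpha\le P(1+tK)-\eps^\alpha=e^{(\alpha-1)M_\alpha}$.

\emph{Part 2.} With $a=t$ and $b=\eps$, we have $c=L$ and $\eps^\alpha v^{1-\alpha}=t$. So \eqref{eq:below} gives $R\le L^{1-\alpha}(1+\eps^\alpha K)-t$, which is the claim.

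\emph{Part 3.} Put $E:=\eps^\alpha PK\ge\eps^\alpha\ge t$ and $\lambda:=(1+\alpha)/2$. Then $e^{(1-\alpha)M_\alpha}=P+E-t$. By the weighted AM--GM inequality,
\[
t=(\eps^\alpha)^{1-\lambda}w^\lambda\le(1-\lambda)E+\lambda w,\qquad\text{that is,}\qquad\lambda(E-w)\le E-t .
\]
Hence \eqref{eq:below} with $a=b=t$ gives
\[
R\le P+\theta(E-w)\le P+\frac\theta\lambda(E-t).
\]
If both mutual informations are at most $\log(m^2/2)$, then $\theta\le2^{\alpha-1}\le\lambda$, and so $\Delta\le M_\alpha$. In general $\theta\le1$ and $P\ge1$, and Bernoulli's inequality gives
\[
R\le1+\frac1\lambda(P+E-t-1)\le(P+E-t)^{1/\lambda}.
\]
This is $\Delta\le M_\alpha/\lambda$.
\end{proof}

\begin{remark}[The case $\alpha<1$ in \cite{BCGM}]\label{rem:gap}
The proof of \cite[Corollary 5.3]{BCGM} is written out for $\alpha>1$, and the case $\alpha<1$ is said to follow by reversing the inequalities. That proof uses the weights $\eps^{1/\alpha}$ on $A$ and $\eps$ on $B$, which produce the factor $L^{\alpha-1}$. It then applies
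\[
(1+\eps)^{\alpha-1}\preceq(1+\eps^{1/\alpha})^{\alpha-1}.
\]
In \emph{both} ranges of $\alpha$, this step is equivalent to $\eps\le\eps^{1/\alpha}$. For $0<\eps<1$ it therefore holds when $\alpha>1$ and fails when $\alpha<1$. If the step is omitted, the argument gives exactly part 2 of Theorem~\ref{thm:MI}. We know of no counterexample to the stated bound.
\end{remark}

\subsection{Continuity bounds in the first argument}

\begin{corollary}\label{cor:first}
Let $\tau$ be a state with $\ker\tau\subseteq\ker\rho\cap\ker\sigma$, and let $\widetilde m_\tau$ be its smallest nonzero eigenvalue. Then $|\Da(\rho\|\tau)-\Da(\sigma\|\tau)|$ obeys the bounds of Theorem~\ref{thm:convex} with $\kappa=\widetilde m_\tau^{-1}$.
\end{corollary}

\begin{proof}
Restrict to the support of $\tau$ and take $\cC=\{\tau\}$. Every state $\xi$ on this subspace satisfies $\xi\le\id\le\widetilde m_\tau^{-1}\tau$, so \eqref{eq:kappa} applies.
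\end{proof}

\section{Discussion}\label{sec:discussion}

Every bound above comes from \eqref{eq:key} and inequalities between numbers. The only deep input is data processing, which \cite{BCGM} also takes from the literature in the form of joint convexity. The construction of norms, the duality formulas, the minimax theorem and the additional use of Lieb's concavity theorem all drop out, as does the separate operator argument for product states. For convex sets and $\alpha>1$, there is also no longer a need to choose among three bounds, since the optimal weight $v=\eps\kappa^{(\alpha-1)/\alpha}$ does at least as well as each of them.

We do not claim that (f) is the optimal modulus of continuity. We also leave open whether $\Delta\le M_\alpha$ holds for all $\alpha\in[1/2,1)$ when one of the two mutual informations is within $\log2$ of $2\log m$. The results of \cite[Section 6]{BCGM} on approximate Markov chains use a different method and are not treated here.

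\end{document}
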